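\documentclass[aps,pra,amsmath,amssymb,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}

\begin{document}

\title{A short proof of the energy-unconstrained sensing limits for bosonic dephasing channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Huang, Lami, and Wilde showed that, when the probe energy is unrestricted, the limits of adaptive discrimination and estimation of bosonic dephasing channels are those of a classical observer who sees the random phases. We give a short proof from two facts: a rotated uniform superposition of number states is an approximate eigenvector of a cyclic shift, and decision rules with finitely many outputs can be approximated in mean by continuous ones. No outcome distribution has to be computed, and no limit theorem for densities or Toeplitz matrices is used. The proof covers symmetric and asymmetric hypothesis testing, as well as estimation with a continuous cost of polynomial growth under any prior with the corresponding finite moment. It applies to all phase distributions, with or without a density, and, with coherent probes, to random photon loss.
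\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A bosonic dephasing channel (BDC) rotates a mode through a random angle $\phi$~\cite{LW23}. We label the rotation by the point $z=e^{-i\phi}$ of the unit circle $\bT\subset\mathbb{C}$, so that the channel reads
\begin{equation}
\mathcal{D}_p\coloneqq\int_{\bT}p(dz)\,\mathcal{U}_z,
\qquad
\mathcal{U}_z(\rho)\coloneqq z^{\hat n}\rho\,z^{-\hat n}.
\label{eq:bdc}
\end{equation}
Here $\hat n$ is the photon number operator and $p$ is a Borel probability measure on $\bT$. The usual definition is the case in which $\phi$ has a density.

Suppose that $p$ is unknown and that the channel can be called $n$ times, with arbitrary quantum processing between calls and no bound on the energy. Huang, Lami, and Wilde~\cite{HLW24} showed that the optimal performance equals that obtainable from $n$ classical samples of $p$, for each of the following tasks:
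\begin{enumerate}
\item minimizing the average error in telling two BDCs apart,
\item minimizing the type~II error when the type~I error may not exceed some $\varepsilon\in(0,1)$,
\item estimating a parameter of $p$ with a continuous cost.
\end{enumerate}

That no quantum strategy does better follows from a simulation argument~\cite{Mat10,HLW24}. The work lies in attainability, for which we know two earlier approaches. The first~\cite{HLW24} reconstructs the density of the phase. One computes the outcome distribution of a phase measurement, in terms of a smoothed Fej\'er kernel or of the Rician phase density, and proves that it converges to $p$ as the energy grows. The two convergence lemmas of~\cite{HLW24} assume a continuous periodic density. The second approach, due to Oskouei, Memarzadeh, Mancini, and Rexiti~\cite{OMMR24}, evaluates a trace norm by a Szeg\H{o}-type theorem on the eigenvalues of multilevel Toeplitz matrices. It treats task~1, for parallel strategies and wrapped normal densities.

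In this paper, we prove all three statements without either limit theorem. The idea is to make the decision rule continuous first. A continuous rule tolerates a small error in each phase, so it suffices to estimate one \emph{fixed} rotation from one call, a problem in which $p$ plays no part. That problem is solved by the one-line identity~\eqref{eq:shift}. Convergence of the outcome density is thus dropped from the argument altogether, and the proof works equally when $p$ has no density to converge to.

The ingredients are known, and our contribution is to combine them. The optimality argument, the probes, and the measurements are those of~\cite{HLW24}. The cyclic shift is the Pegg--Barnett phase operator~\cite{PB88}, and the error of order $1/d$ for a uniform superposition of $d$ levels is familiar from phase estimation (see, e.g.,~\cite{SBA25}). Replacing a measurable rule by a continuous one, projected back onto a convex set of actions, is a classical device; Y\"uksel and Linder use it to prove upper semicontinuity of the Bayes cost~\cite[Theorem~3.2]{YL12}.

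Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:results} states the theorem. The whole proof is in Sections~\ref{sec:opt} (optimality) and~\ref{sec:att} (attainability). Section~\ref{sec:loss} adds photon loss, and Section~\ref{sec:concl} concludes. The appendices, on which the proof does not depend, treat the supplementary statements of~\cite{HLW24}.

\section{Quantum channel discrimination and estimation}
\label{sec:setting}

An $n$-call adaptive \emph{strategy} $\cA$ acts on the mode and on a memory with a separable Hilbert space. It consists of an initial state $\tau$, channels $\cA_1,\ldots,\cA_{n-1}$ applied between the calls, and a final positive operator-valued measure $Q$ on a set $Y$ of outputs.

Its classical counterpart is a \emph{rule} $t$, that is, a Markov kernel that draws an output $y\in Y$ from $t(\cdot|\bz)$ after seeing $\bz=(z_1,\ldots,z_n)\in\bT^n$.

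\subsection{Quantum channel discrimination}

To discriminate $\mathcal{D}_p$ from $\mathcal{D}_q$, take $Y=\{0,1\}$, with $0$ standing for $p$. The type~I error $\alpha_n(\cA)$ is the probability of output $1$ under $\mathcal{D}_p$, and the type~II error $\beta_n(\cA)$ is the probability of output $0$ under $\mathcal{D}_q$. For a rule, these errors are
\begin{align}
\alpha_n(t)&\coloneqq\int p^{\otimes n}(d\bz)\,t(1|\bz),\\
\beta_n(t)&\coloneqq\int q^{\otimes n}(d\bz)\,t(0|\bz).
\end{align}

\subsection{Quantum channel estimation}
\label{sec:est}

Let $\Theta$ be a nonempty Borel subset of a Euclidean space, let $(p_\theta)_{\theta\in\Theta}$ be a measurable family of probability measures on $\bT$, and take $Y=\Theta$. Of the conditions placed on the cost $c$ in~\cite{HLW24}, we keep only that it is continuous and that, for some $k,a>0$,
\begin{equation}
0\le c(y,\theta)\le k\left(1+|y-\theta|^a\right).
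\label{eq:growth}
\end{equation}
The risk $r_n(\theta,\cA)$ is the mean of $c(y,\theta)$ when $\cA$ is run on $\mathcal{D}_{p_\theta}$. For a rule, it is
\begin{equation}
r_n(\theta,t)\coloneqq\int p_\theta^{\otimes n}(d\bz)\int t(dy|\bz)\,c(y,\theta).
\end{equation}
We write $r_n(\Pi,\cdot)\coloneqq\int\Pi(d\theta)\,r_n(\theta,\cdot)$ for the average over a prior $\Pi$ on $\Theta$.

\section{Main results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Fix $n\geq1$. Let $\cA$ range over all $n$-call adaptive strategies, with no energy constraint, and let $t$ range over all rules. For all probability measures $p,q$ on $\bT$ and all $\lambda,\varepsilon\in(0,1)$,
\begin{multline}
\inf_{\cA}\{\lambda\alpha_n(\cA)+(1-\lambda)\beta_n(\cA)\}\\
=\inf_t\{\lambda\alpha_n(t)+(1-\lambda)\beta_n(t)\}
\label{eq:sym}
\end{multline}
and
\begin{multline}
\inf_{\cA}\{\beta_n(\cA):\alpha_n(\cA)\le\varepsilon\}\\
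=\inf_t\{\beta_n(t):\alpha_n(t)\le\varepsilon\}.
\label{eq:asym}
\end{multline}
For every measurable family $(p_\theta)_\theta$, every continuous cost obeying~\eqref{eq:growth}, and every prior with $\int\Pi(d\theta)\,|\theta|^a<\infty$,
\begin{equation}
\inf_{\cA}r_n(\Pi,\cA)=\inf_t r_n(\Pi,t).
\label{eq:risk}
\end{equation}
\end{theorem}

For measures with densities and a prior concentrated at one point $\theta$, these are the three main results of~\cite[Eqs.~(8)--(10)]{HLW24}. We allow general priors because a constant guess is already optimal at a single $\theta$. The argument in~\cite{HLW24} also approximates a given estimator at all $\theta$ simultaneously; Appendix~\ref{app:risk} recovers that statement.

The Chernoff and Stein exponents in~\cite{HLW24} are classical consequences of~\eqref{eq:sym} and~\eqref{eq:asym}, and we do not rederive them.

\section{Optimality}
\label{sec:opt}

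We phrase the simulation argument of~\cite{Mat10,HLW24} as conditioning on the phases.

\begin{lemma}
\label{lem:opt}
Every strategy $\cA$ has an associated rule $t_{\cA}$, continuous in $\bz$, such that for every $p$ the output of $\cA$ on $\mathcal{D}_p$ has the law $\int p^{\otimes n}(d\bz)\,t_{\cA}(\cdot|\bz)$.
\end{lemma}

\begin{proof}
Run $\cA$ with the $j$th call replaced by $\mathcal{U}_{z_j}$, and set
\begin{align}
\rho_{\bz}&\coloneqq(\mathcal{U}_{z_n}\circ\cA_{n-1}\circ\cdots\circ\cA_1\circ\mathcal{U}_{z_1})(\tau),\\
t_{\cA}(B|\bz)&\coloneqq\operatorname{Tr}[Q(B)\rho_{\bz}].
\end{align}
The map $z\mapsto\mathcal{U}_z(\sigma)$ is trace-norm continuous for every state $\sigma$ of mode and memory, and channels are contractions. Hence $\rho_{\bz}$ is continuous in $\bz$. By~\eqref{eq:bdc} and linearity in each call, the final state under $\mathcal{D}_p$ is $\int p^{\otimes n}(d\bz)\,\rho_{\bz}$.
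\end{proof}

So $\cA$ and $t_{\cA}$ have the same errors and risks, which gives ``$\geq$'' in~\eqref{eq:sym}--\eqref{eq:risk}. They also have the same bias, so the classical Cram\'er--Rao bound, whenever it applies, holds for strategies too.

\section{Attainability}
\label{sec:att}

All we need from quantum mechanics is a sequence, indexed by $d$, of probe states and measurements with outcome $w\in\mathbb{C}$ such that, for each fixed $z$, one call to $\mathcal{U}_z$ gives
\begin{equation}
\bE\,|w-z|^2\longrightarrow0\qquad(d\to\infty).
\label{eq:mse}
\end{equation}
Each of the two subsections below supplies such a sequence, and either one suffices.

From analysis we need the textbook fact that continuous functions are dense in $L^1(\nu)$ for every finite Borel measure $\nu$ on $\mathbb{C}^n$.\footnote{Consider the Borel sets whose indicators are $L^1(\nu)$ limits of continuous $[0,1]$-valued functions. They include each nonempty closed set $F$, by taking $\max\{0,1-j\operatorname{dist}(\cdot,F)\}$ with $j\to\infty$. They are stable under complements (take $1-f$), finite intersections (take $fg$), and increasing unions ($\nu$ is finite). So they are all the Borel sets, and their indicators span a dense subspace.} For finite $Y$, we view a rule as a function $\bz\mapsto t(\bz)$ with values in the probability simplex of $\mathbb{R}^Y$, and $\|\cdot\|$ is the Euclidean norm.

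\begin{lemma}
\label{lem:att}
Let $t$ be a rule with a finite output set $Y$, let $\nu$ be a finite Borel measure on $\bT^n$, and let $\delta>0$. There is a non-adaptive strategy $\cA$ with outputs in $Y$ such that
\begin{equation}
\int\nu(d\bz)\,\|t_{\cA}(\bz)-t(\bz)\|<\delta.
\end{equation}
\end{lemma}

\begin{proof}
Choose a continuous $s:\mathbb{C}^n\to\mathbb{R}^Y$ with $\int\|s-t\|\,d\nu<\delta$. We may take its values in the simplex, because the nearest-point projection onto the simplex is $1$-Lipschitz and fixes the values of $t$.

Use the $d$th probe and measurement on every call, obtaining $\bw=(w_1,\ldots,w_n)$, and draw the output from $s(\bw)$. For fixed $\bz$, Eq.~\eqref{eq:mse} shows that $\bw\to\bz$ in probability. Since $s$ is bounded and continuous,
\begin{equation}
t_{\cA}(\bz)=\bE\,s(\bw)\longrightarrow s(\bz).
\end{equation}
By bounded convergence, $\int\|t_{\cA}-t\|\,d\nu$ tends to $\int\|s-t\|\,d\nu<\delta$, so any large $d$ will do.
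\end{proof}

\begin{proof}[Proof of ``$\le$'' in Theorem~\ref{thm:main}]
With $\nu=p^{\otimes n}+q^{\otimes n}$, Lemma~\ref{lem:att} reproduces both errors of any rule to within $\delta$. This proves~\eqref{eq:sym}.

For~\eqref{eq:asym}, let $\alpha_n(t)\le\varepsilon$ and $\delta\in(0,1)$. The rule that outputs $0$ with probability $\delta$ and otherwise follows $t$ has errors at most $\varepsilon-\delta\varepsilon$ and $\beta_n(t)+\delta$. Reproducing them to within $\delta\varepsilon$ gives $\alpha_n(\cA)\le\varepsilon$ and $\beta_n(\cA)\le\beta_n(t)+2\delta$.

For~\eqref{eq:risk}, let $t$ have finite risk. We first make its output $y$ finite-valued. Let $y_1,y_2,\ldots$ be dense in $\Theta$. By~\eqref{eq:growth} and the moment condition, $c(y,\theta)$ has a $\Pi$-integrable majorant as $y$ ranges over any bounded set. Replacing $y$ by $y_1$ whenever $|y|>R$ adds at most $\bE[c(y_1,\theta)\mathbf{1}_{|y|>R}]$ to the risk, and this vanishes as $R\to\infty$. So we may assume that $y$ is bounded. Now round $y$ to the nearest of $y_1,\ldots,y_m$, taking the first in a tie. The rounded outputs are uniformly bounded and tend to $y$ as $m\to\infty$, so their risks tend to that of $y$ by dominated convergence.

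We may therefore assume that $t$ has a finite output set $Y\subseteq\Theta$. For all rules with outputs in $Y$,
\begin{equation}
r_n(\Pi,t)=\sum_{y\in Y}\int\nu_y(d\bz)\,t(y|\bz),
\end{equation}
where $\nu_y\coloneqq\int\Pi(d\theta)\,c(y,\theta)\,p_\theta^{\otimes n}$ is a finite measure. Lemma~\ref{lem:att} with $\nu=\sum_y\nu_y$ reproduces this risk to within $\delta$.
\end{proof}

If $\Theta$ is an interval and estimates are required to have densities, as in the notation of~\cite{HLW24}, spread each of the finitely many outputs over a short subinterval. By dominated convergence, this changes the risk as little as we wish.

\subsection{Photon-number-superposition method}
\label{sec:pns}

Send in the uniform superposition of the number states $|0\rangle,\ldots,|d-1\rangle$. The output of $\mathcal{U}_z$ is
\begin{equation}
|\psi_z\rangle=\frac{1}{\sqrt d}\sum_{m=0}^{d-1}z^m|m\rangle.
\end{equation}
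Let $X|m\rangle\coloneqq|m-1\bmod d\rangle$ be the cyclic shift of these $d$ levels. Shifting a geometric sequence multiplies it by its ratio, except at the end:
\begin{equation}
(X-z)|\psi_z\rangle=\frac{1-z^d}{\sqrt d}\,|d-1\rangle.
\label{eq:shift}
\end{equation}
Measure in the eigenbasis of the unitary $X$, which is the Fourier basis, and let $w$ be the eigenvalue found. Then
\begin{equation}
\bE\,|w-z|^2=\big\|(X-z)|\psi_z\rangle\big\|^2\le\frac4d .
\end{equation}
This gives~\eqref{eq:mse} and completes the proof of Theorem~\ref{thm:main}.

\subsection{Coherent-state method}
\label{sec:coh}

Alternatively, send in the coherent state of amplitude $\sqrt d$. The output is the coherent state of amplitude $z\sqrt d$. Heterodyne detection returns that amplitude plus complex Gaussian noise $G$ with $\bE|G|^2=1$. Dividing by $\sqrt d$ gives
\begin{equation}
w=z+\frac{G}{\sqrt d},\qquad\bE\,|w-z|^2=\frac1d .
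\end{equation}
The rule $s$ is defined on all of $\mathbb{C}^n$, so we never need the argument of $w$ or its distribution.

\section{Bosonic dephasing and loss}
\label{sec:loss}

To include loss, let $z=\sqrt\eta\,e^{-i\phi}$ range over the closed unit disk. Let $\Lambda_z$ be the rotation through $\phi$ followed by the pure-loss channel $\mathcal{L}_\eta$ of transmissivity $\eta$.

\begin{theorem}
\label{thm:loss}
Theorem~\ref{thm:main} remains true with $\bT$ replaced by the closed unit disk and $\mathcal{D}_p$ by $\int p(dz)\,\Lambda_z$, all other assumptions being unchanged.
\end{theorem}

\begin{proof}
The proof used only two properties of $\mathcal{U}_z$: continuity in $z$, and~\eqref{eq:mse}. The channel $\Lambda_z$ has an isometric extension that acts on coherent states as
\begin{equation}
|\gamma\rangle\longmapsto|z\gamma\rangle\otimes\big|\sqrt{1-|z|^2}\,\gamma\big\rangle .
\end{equation}
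Coherent states span a dense subspace, so these isometries are strongly continuous in $z$, which gives the first property. Section~\ref{sec:coh} applies as written and gives the second.
\end{proof}

For a common transmissivity $\eta\in(0,1]$, the measures live on a circle of radius $\sqrt\eta$, and rescaling shows that loss leaves the limits unchanged, as found in~\cite[Section~VII]{HLW24}. The transmissivity may also be random, correlated with the phase, or dependent on the hypothesis. In the absence of an energy constraint, this answers the question about varying transmissivity raised in the conclusion of~\cite{HLW24}. For instance, two different fixed transmissivities give disjoint circles, so one call achieves arbitrarily small error whatever the dephasing. Without dephasing, this is~\cite[Proposition~1]{Win17}.

\section{Conclusion}
\label{sec:concl}

Without an energy constraint, the reduction of BDC sensing to classical statistics rests on the fact that one call can estimate a fixed rotation to any accuracy. Passing to continuous rules turns this fact into Theorem~\ref{thm:main}, with no further analysis of the measurement.

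The argument gives no general rate in the energy, because it does not control the modulus of continuity of $s$. Bounds at finite energy are given in~\cite{OMMR24,HLSW26}. On the other hand, it uses no group structure, so it applies to mixtures of any strongly continuous family of channels whose Euclidean label can be estimated as in~\eqref{eq:mse}. It would be interesting to know which Hamiltonian evolutions have this property.

\appendix

\section{Hypothesis testing regions and other scenarios}
\label{app:regions}

By Lemmas~\ref{lem:opt} and~\ref{lem:att}, the pairs $(\alpha_n(\cA),\beta_n(\cA))$ form a dense subset of the pairs $(\alpha_n(t),\beta_n(t))$. The two sets are stated to be equal in~\cite[Appendix~A]{HLW24}, by an argument that passes to infinite energy. Such limit points do have to be included, as the following example shows.

Take the densities $\frac12\max\{\sin\phi,0\}$ and $\frac12\max\{-\sin\phi,0\}$. The sign of one sample of $\phi\in(-\pi,\pi)$ separates them without error. An error-free strategy would have $t_{\cA}(0|\cdot)$ equal to $1$ for phases in $(0,\pi)^n$ and to $0$ for phases in $(-\pi,0)^n$. This contradicts continuity at the origin.

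The scenarios of~\cite[Appendices~E--G]{HLW24} need no new argument. For multiple channel discrimination and antidistinguishability, apply Lemma~\ref{lem:att} with $\nu=\sum_ip_i^{\otimes n}$. The error and strong converse exponents are determined by~\eqref{eq:asym} with the hypotheses exchanged. For $m$ modes with correlated phases, replace $\bT$ by $\bT^m$ and probe each mode separately. Vector parameters are already part of Theorem~\ref{thm:main}.

\section{Approximation of the whole risk function}
\label{app:risk}

The next statement covers, in particular, the continuous densities treated in the convergence lemmas of~\cite{HLW24}.

\begin{proposition}
Let $\Theta$ be the union of nonempty compact sets $K_1\subseteq K_2\subseteq\cdots$, let $c\geq0$ be continuous, and let each $p_\theta$ have a bounded density. For every rule $t$ there are strategies $\cA^{(j)}$, independent of $\theta$, such that $r_n(\theta,\cA^{(j)})\to r_n(\theta,t)$ for all $\theta\in\Theta$.
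\end{proposition}

\begin{proof}
Fix $y_1\in K_1$. Define a rule $t_j$ with a finite output set $Y_j$ by modifying the output $y$ of $t$. If $y\notin K_j$, replace it by $y_1$. Otherwise, round it to a finite net of $K_j$ so fine that $c(y,\theta)$ changes by at most $1/j$ for all $\theta\in K_j$; uniform continuity permits this. For $\theta\in K_j$, the risk $r_n(\theta,t_j)$ is within $1/j$ of
\begin{equation}
\bE\big[c(y,\theta)\mathbf{1}_{y\in K_j}\big]+c(y_1,\theta)\Pr[y\notin K_j],
\end{equation}
which tends to $r_n(\theta,t)$ by monotone convergence.

Put $M_j\coloneqq1+\max_{\theta\in K_j}\sum_{y\in Y_j}c(y,\theta)$. Apply Lemma~\ref{lem:att} to $t_j$, with $\nu$ the Lebesgue measure of the $n$ phases and $\delta=1/(jM_j)$. For $\theta\in K_j$, the resulting strategy satisfies
\begin{equation}
\big|r_n(\theta,\cA^{(j)})-r_n(\theta,t_j)\big|\le\frac{\|p_\theta\|_\infty^n}{j},
\end{equation}
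where $\|p_\theta\|_\infty$ is the supremum of the density. Every $\theta$ lies in $K_j$ for all large $j$, so the claim follows.
\end{proof}

\section{The photon-number-superposition method under loss}
\label{app:loss}

Numerical evidence in~\cite[Section~VII and Appendix~H]{HLW24} suggests that the method of Section~\ref{sec:pns} stays optimal under loss as $d\to\infty$. Since~\eqref{eq:mse} involves a single moment, we can confirm this directly.

\begin{proposition}
Fix $\eta\in(0,1]$. The probe and measurement of Section~\ref{sec:pns} satisfy~\eqref{eq:mse} for the channels $\mathcal{L}_\eta\circ\mathcal{U}_z$, $z\in\bT$. With classical post-processing and unbounded $d$, they therefore approach the infima of Theorem~\ref{thm:main} for the channels $\mathcal{L}_\eta\circ\mathcal{D}_p$.
\end{proposition}

\begin{proof}
Let $b_N(\ell)\coloneqq\binom N\ell(1-\eta)^\ell\eta^{N-\ell}$. The $\ell$th Kraus operator of $\mathcal{L}_\eta$ sends $|N\rangle$ to $\sqrt{b_N(\ell)}\,|N-\ell\rangle$. Thus $\sigma\coloneqq\mathcal{L}_\eta(|\psi_z\rangle\!\langle\psi_z|)$ lives on the first $d$ levels, and summing its entries $\sigma_{m+1,m}$ and $\sigma_{0,d-1}$ gives
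\begin{equation}
\bar z\operatorname{Tr}[X\sigma]=\frac1d\sum_{N=0}^{d-2}F_N+\frac{\eta^{(d-1)/2}\bar z^{\,d}}{d},
\label{eq:moment}
\end{equation}
where $F_N\coloneqq\sum_{\ell=0}^N\sqrt{b_N(\ell)b_{N+1}(\ell)}\le1$. By convexity of $x\mapsto x^{-1/2}$,
\begin{equation}
F_N=\sum_{\ell=0}^Nb_N(\ell)\sqrt{\frac{\eta(N+1)}{N+1-\ell}}
\geq\sqrt{\frac{\eta(N+1)}{\eta N+1}} .
\end{equation}
So $F_N\to1$, and~\eqref{eq:moment} tends to $1$ as $d\to\infty$. Hence $\bE\,|w-z|^2=2-2\operatorname{Re}(\bar z\operatorname{Tr}[X\sigma])\to0$. The second claim follows from Sections~\ref{sec:opt} and~\ref{sec:att} with $\mathcal{L}_\eta\circ\mathcal{U}_z$ in place of $\mathcal{U}_z$.
\end{proof}

\end{document}
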